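# What Is a Gradient Worth? Sharp Query Bounds for Smooth Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based discrete samplers treat the gradient of a log-probability as a cheap substitute for exact likelihood ratios. We show that it is worth exponentially more than the ratios it approximates. Consider distributions on $\{0,1\}^D$ whose log-probability has an $L$-Lipschitz gradient, with $L$ small. Up to polynomial factors, the optimal worst-case cost of sampling is $\exp((1+o(1))L^2D/128)$ evaluations at binary inputs. With gradients it is $\exp((1+o(1))L^2D/512)$, the fourth root. Higher derivatives and queries at non-binary inputs do not improve this exponent. Gibbs-With-Gradients does not achieve the gain, but we prove that its spectral gap is always at least $e^{-2L}/34$ times that of the Gibbs sampler, in every dimension.

## 1 Introduction

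Models of discrete data are usually programs that accept real numbers. An Ising model is a quadratic form, and a deep energy-based model is a neural network. Grathwohl et al. (2021) turned this observation into a sampler, Gibbs-With-Gradients (GWG), which differentiates the program to decide which bit to flip. They proved that when the gradient is Lipschitz, GWG is nearly as efficient per step as a sampler that computes the effect of every flip exactly.

On this account a gradient is a shortcut. It estimates $D$ numbers that $D+1$ evaluations would give without error, so it should be worth at most a factor of about $D$.

We ask whether this is right. How many queries does it take to sample from a smooth discrete distribution, with and without its gradient? We determine both answers, including the leading constants in the exponent for small $L$. Both are exponential in $D$ for every fixed $L>0$, and the gradient divides the exponent by four. The faster sampler works for every smooth representation, including one chosen by an adversary.

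We then ask what the gradient is worth to GWG itself. The answer lies between a dimension-free constant and $2D$, measured against the spectral gap of Gibbs sampling.

## 2 Background

Our target is
$$p(x)=e^{f(x)}/Z,\qquad x\in\{0,1\}^D,$$
where $Z$ is unknown and $f:\mathbb R^D\to\mathbb R$ is **$L$-smooth**: its gradient $g=\nabla f$ is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$. We call binary points *vertices*. We write $x^i$ for $x$ with bit $i$ flipped and $x^{i\leftarrow c}$ for $x$ with bit $i$ set to $c$. The *local differences* are $\partial_if(x)=f(x^{i\leftarrow1})-f(x^{i\leftarrow0})$. By Taylor's theorem,
$$|\partial_i f(x)-g_i(x)|\le L/2. \tag{1}$$

### 2.1 Single-Flip Samplers

The Gibbs sampler redraws a uniformly chosen bit from its conditional distribution. The locally balanced sampler (Zanella, 2020) proposes $x^i$ with probability proportional to $e^{d_i(x)/2}$, where $d_i(x)=f(x^i)-f(x)$, and applies a Metropolis–Hastings correction. GWG does the same with $(1-2x_i)g_i(x)$ in place of $d_i(x)$ in the proposal. For each of these chains, $\mathrm{Gap}$ is one minus the second largest eigenvalue.

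### 2.2 Query Models

An algorithm knows $D$ and $L$ and may choose its queries randomly and adaptively. For every $L$-smooth $f$, its output must be within total variation distance $1/10$ of $p$. We consider the least worst-case number of queries in three models.

| Cost | Query location | Reply |
|---|---|---|
| $T_{\rm val}$ | a vertex | $f$ |
| $T_{\rm grad}$ | a vertex | $f$ and $\nabla f$ |
| $T_{\rm all}$ | any point of $\mathbb R^D$ | $f$ and all derivatives that exist |

The first model contains Gibbs sampling and exact locally-informed proposals. The second contains GWG, and the third contains continuous relaxations.

## 3 What Smoothness Leaves Free

A classical theorem describes exactly which values and gradients a smooth function can have.

**Extension theorem** (Wells, 1973; Le Gruyer, 2009). *Let $E\subset\mathbb R^D$, $F:E\to\mathbb R$ and $G:E\to\mathbb R^D$. There is an $L$-smooth $f$ with $f=F$ and $\nabla f=G$ on $E$ if and only if, for all $x,y\in E$,*
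$$F(y)-F(x)\le\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac L4\|y-x\|^2-\tfrac1{4L}\|G(y)-G(x)\|^2. \tag{2}$$

Throughout, put $a=L/4$. On the cube, squared Euclidean distance is Hamming distance. Taking $G=0$ in (2) therefore shows that any function changing by at most $a$ per flip has an $L$-smooth representation whose gradient vanishes at every vertex. In the other direction, (2) gives
$$\Big|\partial_if(x)-\tfrac12\big(g_i(x^{i\leftarrow0})+g_i(x^{i\leftarrow1})\big)\Big|\le a. \tag{3}$$

This suggests where a gradient might help. Each local difference lies in an interval of radius $a$. Gradients reveal the centre of that interval, while evaluations reveal only some point in it. Evaluations thus leave twice as much uncertainty about nearby states, and the exponent turns out to be quadratic in this uncertainty.

The difficulty is that the centres depend on $x$. They can move by as much as $L\sqrt D$, and they need not be the local differences of any function. We must first turn them into a distribution.

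## 4 Sampling With a Gradient Reference

We do so by averaging gradients over the bits that have not yet been generated.

Let $P_0$ be the product distribution with log-odds $\partial f(0)$. Estimate a vector $m$ with $\|m-\mathbb E_{P_0}\partial f\|_\infty\le L/2$, and let $P$ be the product distribution with log-odds $m$.

Fix a large constant $M$ and put $\tau=ML$. Let $\chi$ be the odd function whose derivative is $1$ on $[0,\tau/2]$, decreases linearly to $0$ at $3\tau/2$, and then stays $0$. Thus $|\chi|\le\tau$. Define the clipped gradient $\gamma_i=\chi(g_i-m_i)$.

For a partial assignment $y_S$, an index $i\notin S$, and $V\sim P$, set
$$\begin{aligned}
\Gamma_i^c(y_S)&=\mathbb E[\gamma_i(V)\mid V_S=y_S,\ V_i=c],\\
b_i(y_S)&=m_i+\tfrac12\big(\Gamma^0_i(y_S)+\Gamma^1_i(y_S)\big),\\
b'_i(y_S)&=m_i+\mathbb E[\chi(\partial_if(V)-m_i)\mid V_S=y_S].
\end{aligned}\tag{4}$$

Draw a uniformly random order $\rho=(i_1,\dots,i_D)$. Let $\pi$ be the autoregressive model that generates bits in this order with conditional log-odds $b$. Let $\pi'$ use $b'$, which needs no gradients. Replacing the expectations by averages over one fixed batch of samples gives a *reference* $r$ that can be sampled and evaluated with polynomially many queries.

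> **Algorithm 1: Reference-mixture sampling**
>
> **Setup.** Build $r$ from $\pi$ if gradients are available, and from $\pi'$ otherwise.
>
> **Trial($\lambda$).** Put $\alpha(x)=\lambda e^{f(x)}/(r(x)+\lambda e^{f(x)})$. Draw $x\sim r$ and take $k$ steps. At each step:
> - with probability $1/4$, propose a uniformly chosen flip and apply the Metropolis rule for $r+\lambda e^f$;
> - with probability $(1-\alpha(x))/4$, redraw $x\sim r$;
> - otherwise stay.
>
> Accept the final $x$ with probability $\alpha(x)$.
>
> **Calibration.** Start at $\lambda=P(0)e^{-f(0)-2LD}$. Double $\lambda$ until at least a fifth of a batch of $\Theta(\log D)$ trials accept.
>
> **Output.** Run fresh trials and return the first accepted point.

The number of steps $k$ is given in Appendix B.7.

### 4.1 Analyzing the Query Cost

**Theorem 1.** *For every $\varepsilon>0$ there are $L_0,C>0$ such that, for all $0<L\le L_0$ and $D\ge2$:*

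*(a)* $\quad C^{-1}e^{(1-\varepsilon)L^2D/128}\le T_{\rm val}\le D^Ce^{(1+\varepsilon)L^2D/128}$;

*(b)* $\quad C^{-1}e^{(1-\varepsilon)L^2D/512}\le T_{\rm all}\le T_{\rm grad}\le D^Ce^{(1+\varepsilon)L^2D/512}$.

The lower bounds are proved in Appendix A. The upper bounds come from Algorithm 1 and are proved in Appendix B.

For each small fixed $L$, the ratio $T_{\rm val}/T_{\rm grad}$ is exponential in $D$. Since all three costs increase with $L$, the theorem also locates the boundary of tractability. In each model, polynomially many queries suffice if and only if $L=O(\sqrt{\log D/D})$.

**An example:** For a hidden vertex $z$, let
$$A_z(x)=\sum_i(2z_i-1)(x_i-\tfrac12),$$
and consider the log-probability
$$2a(A_z-t)_+=a|A_z-t|+a(A_z-t). \tag{5}$$
The first term on the right has an $L$-smooth representation with zero gradient at the vertices, and the second is affine. For $t$ slightly below $aD/4$, nearly all the probability lies in the exponentially small region $A_z\ge t$. Away from that region, all values and exact local differences are zero. Yet the gradient at every vertex is $a(2z-1)$, which reveals $z$.

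### 4.2 Analyzing Gibbs-With-Gradients

**Theorem 2.** *Let $L>0$ and $D\geq 1$.*

*(a) For every $L$-smooth $f$,*
$$\frac{e^{-2L}}{34}\,\mathrm{Gap}(\mathrm{Gibbs})\le\mathrm{Gap}(\mathrm{GWG})\le2D\,\mathrm{Gap}(\mathrm{Gibbs}).$$

*(b) For some $L$-smooth $f$, every $p$-reversible single-flip chain has gap at most $8e^{L/8}\cosh(L/8)^{-D}$.*

The proof is in Appendix C. The main assertion is the lower bound in (a). It cannot follow from comparing individual transition probabilities, since one large gradient entry makes GWG neglect every other bit. It transfers every spectral gap bound for Gibbs sampling to GWG, with no restriction on external fields.

Since $\log\cosh(L/8)=L^2/128+O(L^4)$, part (b) shows that the worst-case relaxation time of GWG has at least the exponent of gradient-free sampling.

## 5 Relationship to Earlier Work

The closest result is due to Vence-Nogueira (2026), who shows that sampling an $R$-Lipschitz tilt of a given Gaussian takes $\Theta(Re^{R^2/8})$ evaluations. That work hides a ramp for the lower bound. For the upper bound, it runs a chain on a mixture of the base measure and the target, and analyzes it by coupling successive conditional quantiles. We use the same three devices. Related discrete interpolations appear in Gozlan et al. (2014).

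In our problem no base measure is given, and a product measure cannot serve as one. Even an Ising model with couplings of size $L/\sqrt D$ has local differences that vary by order $L\sqrt D$. Our main new step is the reference (4), together with the proof that it absorbs this variation along the interpolating path, leaving only the constant $a$. The construction that hides a ramp of full slope from queries throughout $\mathbb R^D$ is also new.

Small smoothness does imply fast Gibbs sampling when $f$ is quadratic (Eldan et al., 2022) or multilinear (Anari et al., 2023). Theorem 1 shows that these results do not extend to general representations, for any algorithm. Exponential query bounds for smooth continuous targets are given by He and Zhang (2025).

Analyses of discrete Langevin samplers and their tempered versions (Zhang et al., 2022; Pynadath et al., 2024; Liang et al., 2025) concern particular chains. Zhou et al. (2022) observe that informed proposals can mix poorly and remedy this by thresholding. Theorem 2(a) shows that smooth targets need no thresholding to keep up with Gibbs. Its proof uses path comparison in the manner of Diaconis and Saloff-Coste (1993).

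## 6 Future Directions and Conclusion

For smooth discrete distributions with small $L$, access to the gradient takes the fourth root of the worst-case sampling cost. GWG keeps up with Gibbs but does not collect this gain.

Our constants are sharp only as $L\to0$, and we have treated only binary variables. The exact exponents at fixed $L$, and for categorical variables, remain open. Algorithm 1 has a large polynomial overhead and has not been tested empirically. It would be useful to know whether a learned version of the reference (4) helps with deep energy-based models.

## A Proof of the Lower Bounds in Theorem 1

### A.1 Definitions

Fix a small $\eta>0$ and let $z$ be a uniformly random vertex. For a slope $s\in\{a,2a\}$, define on the cube
$$F_z=s(A_z-t)_+,\qquad t=(1-\eta)sD/8,$$
and let $p_z\propto e^{F_z}$. Once $L$ is small, the uniform average of $e^{F_z}$ is at least $\cosh(s/2)^De^{-st}\ge e^{\eta s^2D/16}$. This and Hoeffding's inequality give
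$$p_z(A_z<t)\le e^{-\eta s^2D/16},\qquad \mathbb P_z(A_z(x)\ge t)\le e^{-(1-\eta)^2s^2D/32} \tag{6}$$
for every fixed $x\in[0,1]^D$.

### A.2 Hiding the Ramp

For $T_{\rm val}$, take $s=2a$. By (5), $F_z$ has an $L$-smooth extension $f_z$. It agrees with $f_0=0$ at all vertices with $A_z<t$.

For $T_{\rm all}$, take $s=a$ and use the $L$-smooth background $f_0(q)=\sum_i\phi(q_i)$, where
$$\phi(u)=\begin{cases}Lu^2/2,&u\le1/4,\\ L/16-L(u-\frac12)^2/2,&1/4\le u\le3/4,\\ L(1-u)^2/2,&u\ge3/4.\end{cases}$$
Both $f_0$ and its gradient vanish at the vertices. Let $\psi(u)$ be $2u-\frac12$ clipped to $[0,1]$. Substitution on each of the three intervals gives, for $c\in\{0,1\}$,
$$\phi(u)+\tfrac12\phi'(u)(c-u)+\tfrac L4(c-u)^2-\tfrac1{4L}\phi'(u)^2=a|c-\psi(u)|. \tag{7}$$

Apply $\psi$ coordinatewise and let $O_z=\{q\in\mathbb R^D:A_z(\psi(q))<t\}$. Prescribe the data $(f_0,\nabla f_0)$ on this open set and $(F_z,0)$ on the cube. They agree on the overlap. We check (2).

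- It holds for two points of $O_z$ because $f_0$ is $L$-smooth.
- It holds for two vertices because $F_z$ changes by at most $a$ per flip.
- If $x$ is a vertex and $y\in O_z$, it follows from (2) for $f_0$, since $F_z(x)\ge0=f_0(x)$.
- If $x\in O_z$ and $y$ is a vertex, then by (7) it reads $F_z(y)\le a\|y-\psi(x)\|_1$. This holds because $A_z(y)-t<A_z(y)-A_z(\psi(x))\le\|y-\psi(x)\|_1$.

So $F_z$ has an $L$-smooth extension $f_z$ equal to $f_0$ on $O_z$.

### A.3 Conclusions

Run a $T$-query algorithm on $f_0$. Its queries and output are independent of $z$. If all $T+1$ points lie in $O_z$, then the run on $f_z$ with the same randomness is identical and outputs a vertex with $A_z<t$. (For vertices, membership in $O_z$ just means $A_z<t$.) Correctness and (6) imply
$$1-(T+1)e^{-(1-\eta)^2s^2D/32}\le\tfrac1{10}+e^{-\eta s^2D/16}.$$
Here $s^2/32$ is $L^2/128$ for $s=2a$ and $L^2/512$ for $s=a$. Taking $\eta\le\varepsilon/2$ proves both bounds when $L^2D$ exceeds a constant. Otherwise they follow from $T\ge1$. ∎

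## B Proof of the Upper Bounds in Theorem 1

### B.1 Definitions

Put $N=L^2D$. It suffices to prove the bounds along arbitrary sequences of instances with $L\to0$ and $N/\log D\to\infty$. That gives the theorem whenever $L\le L_0$ and $N\ge K\log D$, for suitable $L_0$ and $K$. Smaller $N$ is covered by increasing $L$ to $\sqrt{K\log D/D}$, and bounded $D$ by enumeration.

The constant $M$ is large but fixed along the sequence, and $\beta=M^{-1/2}$. In this appendix $C$ denotes absolute constants, while $O(\cdot)$ and $o(\cdot)$ may depend on $M$.

An event holds **overwhelmingly** if it fails with probability $e^{-\omega(N)}$. A quantity is $o(N)$ overwhelmingly if, for each fixed $c>0$, its absolute value is overwhelmingly at most $cN$. We use the same convention at other scales.

Write $\Phi(w)=\log(1+e^w)$, $\sigma=\Phi'$ and $v_i=\sigma'(m_i)\le1/4$.

The main task is to join the reference to the target by a random path that does not overload any vertex.

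**Proposition 1.** *Fix $\delta,\eta>0$, let $J=D^2$, and let $(r,B)$ be either $(\pi,e^{(1/512+\eta)N})$ or $(\pi',e^{(1/128+\eta)N})$. For $M$ large enough, and far enough along the sequence, there are random vertices $Y^0,\dots,Y^J$, jointly distributed with the uniform order $\rho$, and an event $\mathcal G$ of probability at least $1-\delta$, such that:*

1. *Given $\rho$, $Y^J$ has law $p$.*
2. *On $\mathcal G$, consecutive vertices differ in at most one bit.*
3. *For all $\rho,j,y$,*
$$\mathbb P(\mathcal G,Y^j=y\mid\rho)\le B\,(r(y)+p(y)),\qquad\mathbb P(\mathcal G,Y^0=y\mid\rho)\le B\,r(y).$$

We prove it in B.2–B.6 and analyze the algorithm in B.7.

### B.2 Preliminaries

By (1), $\|m-\mathbb E_{P_0}g\|_\infty\le L$. Therefore
$$\|g(x)-m\|\le2L\sqrt D\ \text{ on }[0,1]^D,\qquad e^{-2LD}\le p/P\le e^{2LD}. \tag{8}$$
Also $\|m-\partial f(0)\|\le3L\sqrt D$, so $P$ and $P_0$ can be coupled with mean Hamming distance at most $LD$. Hence $\|\mathbb E_Pg-\mathbb E_{P_0}g\|^2\le LN$, and for every index set $I$,
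$$\|(m-\mathbb E_Pg)_I\|^2\le2L^2|I|+2LN. \tag{9}$$

The function $\chi$ is $1$-Lipschitz, $\chi'$ is $1/\tau$-Lipschitz, and the two gradient entries in (3) differ by at most $L$. So (3) gives
$$|b_i(y_S)-b_i'(y_S)|\le a+\frac{L}{8M}. \tag{10}$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_D$ be adapted and uniformly bounded by $o(1)$. If their conditional second moments sum to $o(N)$ overwhelmingly, then $\sum_t\xi_t$ differs from the sum of the conditional means by $o(N)$ overwhelmingly. In particular, this applies if each $\xi_t$ is $O(L)$ and is nonzero with conditional probability $O(L)$.*

*Proof.* Apply Freedman's inequality (1975). For a martingale with increments bounded by $R$, the probability of a deviation of at least $x$ with predictable variance at most $w$ is at most $2\exp(-x^2/(2w+2Rx/3))$. ∎

**Lemma 2.** *Let $V$ have $n$ independent bits, and suppose $|H(x)-H(y)|\le\|x-y\|$ on $\{0,1\}^n$. For $u\ge1$,*
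$$\mathbb P\big(|H(V)-\mathbb EH|>C(nu)^{1/4}\big)\le e^{-u}.$$

*Proof.* By the bounded differences inequality, $V$ is within Hamming distance $C\sqrt{nu}$ of any given set of mass at least $1/2$, except with probability $e^{-u}/2$. Apply this to the sets where $H$ is at most, and at least, its median. Integrating the resulting tail bound lets us replace the median by the mean. ∎

**Lemma 3.** *Let $L^2\le\kappa\le1$. Outside a set of $P$-mass $e^{-\kappa D}$,*
$$\|(g(x)-m)_I\|^2\le C\kappa^{2/5}N\quad\text{for all }|I|\le\kappa D.$$

*Proof.* Choose a $\frac12$-net of the unit sphere in each coordinate subspace of dimension $\lfloor\kappa D\rfloor$. The nets contain at most $(5e/\kappa)^{\kappa D}$ vectors $w$ in total. Apply Lemma 2 to each $\langle w,g\rangle/L$ with $u=\kappa D\log(5e^2/\kappa)$. A union bound gives
$$\|(g-\mathbb E_Pg)_I\|^2\le CN\sqrt{\kappa\log(5e^2/\kappa)}.$$
Now use (9). ∎

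By (8), at most $16D/M^2$ entries of $g-m$ exceed $\tau/2$ in absolute value. Thus, outside a set of $P$-mass $e^{-16D/M^2}$,
$$\sum_i(g_i-m_i)^2\,\mathbf 1\{|g_i-m_i|>\tau/2\}\le CM^{-4/5}N. \tag{11}$$

### B.3 Clipping the Target

Fix $\rho$. Let $\ell_i(x_S)$ be the log-odds of $p(x_i\mid x_S)$, clipped to $[m_i-\tau,m_i+\tau]$. Let $\tilde p$ be the autoregressive model with log-odds $\ell$.

By joint convexity of relative entropy, the function
$$H_i(u)=\min_{|w-m_i|\le\tau}\mathrm{KL}\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(\sigma(w))\big)$$
is convex. The minimum is attained by clipping, and $H_i(\sigma(w))\le(|w-m_i|-\tau)_+^2/8$. Moreover, $p(x_i=1\mid x_S)=\mathbb E_p[\sigma(\partial_if)\mid x_S]$. The chain rule and Jensen's inequality give
$$\mathrm{KL}(p\,\|\,\tilde p)\le\tfrac18\,\mathbb E_p\sum_i(|\partial_if-m_i|-\tau)_+^2\le CM^{-4/5}N+o(N).$$
The last step uses (1) and (11). By (8), the exceptional set in (11) has $p$-mass $o(1)$, and the sum is always at most $4N$.

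Since $\mathbb E_p(\log(p/\tilde p))_+\le\mathrm{KL}(p\|\tilde p)+1$ and $\mathbb E_p[\tilde p/p]=1$, Markov's inequality shows that for large $M$ the set
$$\mathcal X_\rho=\{x:|\log(p(x)/\tilde p(x))|\le\beta N\}\quad\text{has}\quad p(\mathcal X_\rho)\ge1-\delta/2. \tag{12}$$

### B.4 The Path

Let $U_1,\dots,U_D$ be independent uniforms on $[0,1]$. We generate vertices $X^\theta$, for all $\theta\in[0,1]$, together. At step $t$, put $S=\{i_1,\dots,i_{t-1}\}$ and
$$b_t=b_{i_t}(X^0_S),\qquad s_t=\ell_{i_t}(X^1_S)-b_t,\qquad X^\theta_{i_t}=\mathbf 1\{U_t\le\sigma(b_t+\theta s_t)\}.$$
Given $\rho$, we have $X^0\sim\pi$ and $X^1\sim\tilde p$. Each bit changes at most once as $\theta$ increases.

From now on a subscript $t$ on a vector means coordinate $i_t$. The *past* is $(i_u,U_u)_{u<t}$. Given the past, $i_t$ is uniform among $n_t=D-t+1$ indices.

All log-odds used at step $t$ lie within $\tau$ of $m_t$. So $|s_t|\le2\tau$, and $\sigma'$ at these log-odds is within a factor $e^\tau$ of $v_t$. Consider the probability, given the past and $i_t$, that bit $i_t$ changes in a fixed $\theta$-interval of length $l$. It is at most
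$$3\tau v_tl,\quad\text{and at most }3\tau l\text{ if we also condition on }X^{\theta'}_t\text{ for one fixed }\theta'. \tag{13}$$
The second bound uses $\min(\sigma,1-\sigma)\ge\sigma'$. By the first bound and Chernoff's inequality, $\|X^1-X^0\|_1\le\tau D$ overwhelmingly.

Fix $\theta$ and write $X=X^1$, $Y=X^\theta$ and $\Delta=X-Y$. All estimates below are uniform in $\theta$.

### B.5 Energy Differences Along the Path

We first show that the averaged gradients barely change along the path.

**Lemma 4.** *Let $W$ be $X$ or $Y$, let $c\in\{0,1\}$, and put $e_t=\Gamma^c_t(W_S)-\Gamma^c_t(X^0_S)$. Overwhelmingly,*
$$\sum_tv_t|e_t|=o(LD)\qquad\text{and}\qquad\sum_t|\Delta_te_t|=o(N).$$

*Proof.* The map $\gamma$ is $L$-Lipschitz, and $v_i\le P(V_i=c)$. By Jensen's inequality,
$$\sum_{i\notin S}v_i\big(\Gamma_i^c(y_S)-\Gamma_i^c(y'_S)\big)^2\le\mathbb E\|\gamma(y_S,V_{S^c})-\gamma(y'_S,V_{S^c})\|^2\le L^2\|y_S-y'_S\|_1.$$
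So, when $\|X^1-X^0\|_1\le\tau D$, the mean of $v_t|e_t|$ given the past is at most $L\sqrt{\tau D/n_t}$. These means sum to at most $2L\sqrt\tau D=o(LD)$.

The summands are $O(L)$. By Azuma's inequality, a deviation of any fixed multiple of $LD$ has probability $e^{-\Omega(D)}$. This proves the first claim. The second follows from the first, (13) and Lemma 1, conditioning on the past and $i_t$. ∎

Next we show that, on the bits that move, true gradients can be replaced by averaged ones.

**Lemma 5.** *Let $W$ be $X$ or $Y$. For large $M$, overwhelmingly,*
$$\Big|\langle g(W)-m,\Delta\rangle-\sum_t\Delta_t\,\Gamma_t^{W_t}(W_S)\Big|\le\beta N.$$

*Proof.* **Change of measure.** Define a second law $\mathbb Q$ for the construction. First draw $W\sim P$. Then, at step $t$, choose $i_t$ uniformly and draw $U_t$ uniformly from the interval that produces the prescribed bit $W_t$.

The likelihood ratio of the original law to $\mathbb Q$ is a product of $D$ Bernoulli likelihood ratios. Each has conditional second moment $1+O(\tau^2)$, so the product has second moment $e^{O(N)}$. By Cauchy–Schwarz, it suffices to prove the lemma under $\mathbb Q$.

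Under $\mathbb Q$, condition on all of $W$, the past, and $i_t=i$. By (13), $\Delta_t\ne0$ with probability at most $3\tau$. Its conditional mean is $k_i(W_i)$, for functions $k_i:\{0,1\}\to[-3\tau,3\tau]$ determined by the past.

**The part removed by clipping.** Let $g^\sharp=g(W)-m-\gamma(W)$. Its $i$-th entry is bounded by $|g_i-m_i|$ and vanishes unless $|g_i-m_i|>\tau/2$.

By (8), at most $4L^{3/2}D$ entries of $g^\sharp$ exceed $L^{1/4}$ in absolute value. Lemma 3 with $\kappa=4L^{3/2}$ and Cauchy–Schwarz show that their absolute values sum to $O(\kappa^{7/10}LD)=o(N)$ overwhelmingly.

For the other entries, apply Lemma 1 to $|g^\sharp_t\Delta_t|$. The conditional second moments sum to at most $12\tau N=o(N)$. The conditional means sum to at most $3\tau\|g^\sharp\|_1$, which by (11) is overwhelmingly at most $CM^{-4/5}N$. Hence $|\langle g^\sharp,\Delta\rangle|\le\beta N/2$ overwhelmingly.

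**The clipped part.** Let $\xi_t=\Delta_t(\gamma_t(W)-\Gamma_t^{W_t}(W_S))$. Given $W$ and the past, but not $i_t$, its mean is
$$H_t=\frac1{n_t}\sum_{i\notin S}k_i(W_i)\big(\gamma_i(W)-\Gamma^{W_i}_i(W_S)\big).$$
By Lemma 1, $\sum_t(\xi_t-H_t)=o(N)$ overwhelmingly.

Given only the past, $W_{S^c}$ still has its product law. So $H_t$ has conditional mean zero, by the definition of $\Gamma$. Changing $j$ bits of $W_{S^c}$ changes $H_t$ by at most
$$\frac{O(\tau^2j)+3\tau\sqrt{n_t}\,L\sqrt j}{n_t}=O\big(L^2\sqrt{j/n_t}\big).$$
Lemma 2 with $u=LD$ shows that, overwhelmingly, $|H_t|=O(L^2(LD/n_t)^{1/4})$ for all $t$. These bounds sum to $O(L^{9/4}D)=o(N)$. ∎

Now apply (2) to $Y$ and $X$ and drop its last term:
$$f(X)-f(Y)\le\tfrac12\langle g(X)+g(Y),\Delta\rangle+a\|\Delta\|_1.$$
Whenever $\Delta_t\neq0$, we have $\{X_t,Y_t\}=\{0,1\}$. Lemmas 4 and 5 and the definition of $b$ therefore give, overwhelmingly,
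$$f(X)-f(Y)\le\sum_t\big(b_t\Delta_t+a|\Delta_t|\big)+2\beta N. \tag{14}$$

### B.6 Density Bounds

Define
$$\begin{aligned}
\Lambda&=\sum_t\big[(b_t+\theta s_t)Y_t-\Phi(b_t+\theta s_t)\big],\\
\Lambda_0&=\sum_t\big[b_tY_t-\Phi(b_t)\big],\\
\Lambda_1&=\sum_t\big[(b_t+s_t)Y_t-\Phi(b_t+s_t)-(a-|s_t|)|\Delta_t|\big].
\end{aligned}$$

**The law of the path.** Let $\nu_\theta$ be the law of $Y$ given $\rho$. Successive conditioning gives $\mathbb E[\mathbf 1\{Y=y\}e^{-\Lambda}\mid\rho]=1$ for every $y$, so $\mathbb E[\nu_\theta(Y)e^{-\Lambda}]=1$. Except with probability $e^{-2\beta N}$,
$$\log\nu_\theta(Y)\le\Lambda+2\beta N. \tag{15}$$

**The target.** We have $s_t\Delta_t=|s_t||\Delta_t|$, so $\Lambda_1=\log\tilde p(X)-\sum_t(b_t\Delta_t+a|\Delta_t|)$. If $X\in\mathcal X_\rho$ and (14) holds, then
$$\log p(Y)\ge\Lambda_1-3\beta N. \tag{16}$$

**The reference.** With $\bar e_t=b_{i_t}(Y_S)-b_t$,
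$$\log\pi(Y)-\Lambda_0=\sum_t\bar e_t\big(Y_t-\sigma(b_t+\theta s_t)\big)+O\Big(\tau\sum_tv_t|\bar e_t|\Big).$$
By Lemma 4, the error term is $o(N)$ overwhelmingly. The first sum is a martingale whose predictable variance is also $O(\tau\sum_tv_t|\bar e_t|)$. Lemma 1 gives, overwhelmingly,
$$\log\pi(Y)=\Lambda_0+o(N). \tag{17}$$

**With gradients.** In the following combination, all terms linear in $Y$ cancel:
$$\Lambda-(1-\theta)\Lambda_0-\theta\Lambda_1=\sum_t\Big[(1-\theta)\Phi(b_t)+\theta\Phi(b_t+s_t)-\Phi(b_t+\theta s_t)+\theta(a-|s_t|)|\Delta_t|\Big].$$
The three $\Phi$ terms add up to $\theta(1-\theta)v_ts_t^2/2+O(L^3)$. Given the past and $i_t$, the mean of $|\Delta_t|$ is $(1-\theta)v_t|s_t|+O(L^2)$. By Lemma 1, the whole expression is overwhelmingly
$$\theta(1-\theta)\sum_tv_t\big(a|s_t|-s_t^2/2\big)+o(N)\le\frac14\cdot\frac D4\cdot\frac{a^2}2+o(N)=\frac N{512}+o(N).$$
Combining this with (15)–(17) and $\pi^{1-\theta}p^\theta\le\pi+p$ gives
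$$\nu_\theta(Y)\le e^{(1/512+C\beta)N}\big(\pi(Y)+p(Y)\big). \tag{18}$$

**Without gradients.** We use the same path, which appears only in the analysis. Put $u=1-\theta$ and
$$R=-u\sum_ts_t\big(Y_t-\sigma(b_t+\theta s_t)\big).$$
The same expansions give, overwhelmingly,
$$\Lambda-\Lambda_1=R+\sum_tv_t\big(u^2s_t^2/2+ua|s_t|-us_t^2\big)+o(N).$$
The conditional log-moment generating function of the $t$-th increment of $R$, at $\sqrt\beta$, is at most $\beta uv_ts_t^2$. So, except with probability $e^{-2\beta N}$,
$$R\le\sqrt\beta\,u\sum_tv_ts_t^2+2\sqrt\beta N.$$
It follows that
$$\Lambda-\Lambda_1\le u\sum_tv_t\big(a|s_t|-(\tfrac12-\sqrt\beta)s_t^2\big)+3\sqrt\beta N\le\big(\tfrac1{128}+C\sqrt\beta\big)N.$$
By (15) and (16),
$$\nu_\theta(Y)\le e^{(1/128+C\sqrt\beta)N}p(Y). \tag{19}$$

At the starting point, (10) shows that each increment of $\log(\pi/\pi')(X^0)$ has conditional mean at most $(a+L/(8M))^2/8$ and conditional range at most $L$. By the Azuma–Hoeffding inequality, except with probability $e^{-2\beta N}$,
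$$\pi(X^0)\le e^{(1/128+C\sqrt\beta)N}\pi'(X^0). \tag{20}$$

**Proof of Proposition 1.** Set $Y^j=X^{j/J}$ and reweight the whole construction by $p(X^1)/\tilde p(X^1)$. The order remains uniform, and now $Y^J\sim p$ given $\rho$.

Let $\mathcal G$ be the event that $X^1\in\mathcal X_\rho$, that (18)–(20) hold at every grid point, and that no grid interval contains two bit changes. We bound the three ways in which it can fail.

- By (12), the first condition fails with probability at most $\delta/2$.
- On $\mathcal X_\rho$ the weight is at most $e^{\beta N}$. So the first condition holds and the second fails with probability $O(Je^{\beta N}e^{-2\beta N})=o(1)$.
- Reweighting does not change the law given $(\rho,X^1)$. Under that law the $U_t$ are independent and uniform on the intervals that produce $X^1$. By (13), the third condition fails with probability at most $JD^2(3\tau/J)^2=o(1)$.

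Finally, $\mathbb P(\mathcal G,Y^j=y\mid\rho)\le e^{\beta N}\nu_{j/J}(y)$. This probability is zero unless $y$ satisfies (18) and (19), and also (20) when $j=0$. Since $\nu_0=\pi$, the proposition follows by taking $M$ so large that $C\sqrt\beta\le\eta$. ∎

### B.7 Conclusions

**Building the reference.** Each $\partial_if$ ranges over an interval of length at most $2L\sqrt D$. So $O(D\log D)$ samples give a valid $m$ with probability $0.99$.

By Hoeffding's inequality and a union bound over at most $D3^D$ contexts, one batch of $O(D^3)$ samples from $P$ estimates all log-odds in (4) to within $1/D$, with probability $0.99$. Conditioning is implemented by overwriting coordinates. The resulting $r$ is pointwise at least $\pi/e$, or $\pi'/e$ without gradients. Proposition 1 therefore holds for this $r$ after multiplying $B$ by $e$.

With probability at least $1-\sqrt\delta$, the order satisfies $\mathbb P(\mathcal G^c\mid\rho)\le\sqrt\delta$. Fix such an order.

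**One trial.** Put $w=\lambda Z$ and $\mu=(r+wp)/(1+w)$. The chain in Algorithm 1 is lazy and $\mu$-reversible. Its Dirichlet form is
$$\mathcal E(h)=\frac1{4D}\sum_{\{x,y\}}\min(\mu(x),\mu(y))\,(h(x)-h(y))^2+\frac{\mathrm{Var}_r(h)}{4(1+w)},$$
where the sum runs over edges of the cube.

Suppose $1/10\le w\le2$, so that $r+p\le11\mu$. Write $h(Y^J)-\mathbb E_rh$ as $h(Y^0)-\mathbb E_rh$ plus $J$ increments, and apply Cauchy–Schwarz on $\mathcal G$. By Proposition 1, the first term has second moment at most $B\,\mathrm{Var}_r(h)$ on $\mathcal G$. Also, $\mathcal G$ holds and a given step moves from $x$ to $y$ with probability at most $11B\min(\mu(x),\mu(y))$. We obtain a weak Poincaré inequality in the sense of Röckner and Wang (2001):
$$\mathrm{Var}_\mu(h)\le\mathrm{Var}_r(h)+\mathbb E_p(h-\mathbb E_rh)^2\le CD^5B\,\mathcal E(h)+\sqrt\delta\,(\max h-\min h)^2. \tag{21}$$

Let $h_k$ be the density of the chain with respect to $\mu$ after $k$ steps. Since $0\le h_0\le1+w$, the same holds for $h_k$. The kernel has spectrum in $[0,1]$, so $\mathcal E(h_k)\le(1+w)^2/(2k)$.

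Take $k=\lceil D^5B/\sqrt\delta\rceil$. Then (21) puts the chain within $C\delta^{1/4}$ of $\mu$ in total variation. Under $\mu$, a trial accepts with probability $w/(1+w)\geq 1/11$, and the accepted point has law $p$. For the actual trial, both statements hold up to an error $C\delta^{1/4}$.

**Calibration.** For every $w$, the bound $h_k\le1+w$ shows that a trial accepts with probability at most $w$. By (8), the initial $w$ lies in $[e^{-4LD},1]$.

Choose $\delta$ to be a small absolute constant. By Hoeffding's inequality, with probability $0.99$ calibration does not stop while $w<1/10$, and stops no later than the round with $w\in[1,2)$. We may therefore cap it at $O(D)$ rounds. A constant number of fresh trials then produces an accepted point with probability $0.99$. If either cap is reached, output any vertex.

The total variation error is at most $0.04+\sqrt\delta+C\delta^{1/4}\le1/10$. The number of queries is at most $D^{O(1)}B$. Since $\eta$ was arbitrary, both upper bounds follow. ∎

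## C Proof of Theorem 2

### C.1 Preliminaries

Fix a test function $h$, and write $[x,y]=(h(x)-h(y))^2$. Summing over edges of the cube, define
$$\mathcal M=\frac1D\sum_{\{x,y\}}\min(p(x),p(y))\,[x,y].$$
The Dirichlet form of Gibbs lies between $\mathcal M/2$ and $\mathcal M$. That of any reversible single-flip chain is at most $D\mathcal M$. This proves the upper bound in (a).

Let $\zeta(x)=\sum_je^{d_j(x)/2}$ and $q(j|x)=e^{d_j(x)/2}/\zeta(x)$. The exact locally balanced chain has Dirichlet form
$$\mathcal E=\sum_{\{x,y\}}c(x,y)[x,y],\qquad c(x,y)=\frac{\sqrt{p(x)p(y)}}{\max(\zeta(x),\zeta(y))}.$$
By (1), the proposal probabilities of GWG are at least $e^{-L/2}q(j|x)$. Its Dirichlet form is therefore at least $e^{-L/2}\mathcal E$, as in Grathwohl et al. (2021). It remains to show $\mathcal M\le34e^{3L/2}\mathcal E$.

Orient each edge toward its more probable endpoint, breaking ties arbitrarily. Smoothness gives $|d_j(x^i)-d_j(x)|\le L$ for $j\ne i$. So, for an oriented edge $x\to x^i$,
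$$\zeta(x^i)\le e^{L/2}\zeta(x),\qquad p(x)q(i|x)\le e^{L/2}c(x,x^i). \tag{22}$$

### C.2 Rerouting Edges

Put $R=5e^{L/2}$ and consider an oriented edge $x\to x^i$.

If $\zeta(x)\le RD$, then $1/D\le Rq(i|x)$. By (22), these edges contribute at most $5e^L\mathcal E$ to $\mathcal M$.

If $\zeta(x)>RD$, the set $I(x)=\{j:e^{d_j(x)/2}>R/2\}$ has $q(\cdot|x)$-mass at least $1/2$. Routing the edge around a square in each direction $j\in I(x)$ gives
$$\frac{p(x)}D[x,x^i]\le\frac6D\sum_{j\in I(x)}p(x)q(j|x)\Big([x,x^j]+[x^i,x^{ij}]+[x^j,x^{ij}]\Big),$$
where for $j=i$ we keep only the first term. Since $d_j(x)>L$ on $I(x)$, the first two edges are oriented as written. We now sum over $(x,i)$.

- Each edge $x\to x^j$ occurs in the first term at most $D$ times. By (22), these terms total at most $6e^{L/2}\mathcal E$.
- Each edge $x^i\to x^{ij}$ occurs in the second term at most $D$ times, and $p(x)q(j|x)\le e^Lp(x^i)q(j|x^i)$. These terms total at most $6e^{3L/2}\mathcal E$.
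- Each edge occurs in the third term at most once for each $j$. Both its endpoints have mass at least $p(x)e^{d_j(x)-L}$, so
$$\frac{p(x)q(j|x)}{\min(p(x^j),p(x^{ij}))}\le\frac{e^{L-d_j(x)/2}}{\zeta(x)}\le\frac2{25D}.$$
These terms total at most $\frac{12}{25}\mathcal M$.

### C.3 Conclusions

We have shown $\mathcal M\le17e^{3L/2}\mathcal E+\mathcal M/2$. Rearranging, and using the variational formula for the spectral gap, proves (a).

For (b), take an $L$-smooth extension of $a|A_z|$, which exists by (2). Its normalizing constant is at least $2^D\cosh(a/2)^D$. So the middle layer $\{|A_z|\le1/2\}$ has mass
$$\epsilon\le e^{a/2}\cosh(a/2)^{-D}.$$
By symmetry, $\{A_z>0\}$ has mass between $(1-\epsilon)/2$ and $1/2$. Every edge leaving this set ends in the middle layer, so the stationary flow out of it is at most $\epsilon$. Testing with its indicator gives $\mathrm{Gap}\le4\epsilon/(1-\epsilon)\le8\epsilon$ when $\epsilon\le1/2$. When $\epsilon>1/2$, the same bound follows from $\mathrm{Gap}\le2$. ∎
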